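# Straightening the Central Path: Removing the Factor √n from the Number of Newton Steps for Linear Complementarity and Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-following methods solve the linear complementarity problem $LCP(M,q)$, with $M$ symmetric positive definite, by means of $O(\sqrt n\,L)$ Newton systems. We show that the square root disappears with a suitable barrier. Every convex body in $\mathbb R^m$ has a self-concordant barrier of parameter $m^{O(1)}$, independent of the objective, whose central paths are almost polygonal. Started at the analytic center, a predictor-corrector method then multiplies the gap of any linear objective by $\varepsilon$ within $O(1+\log(1/\varepsilon)/\log m)$ iterations. It solves $O(\log(m/\varepsilon))$ Newton systems, line searches included. For $LCP(M,q)$ with integer data of length $L$, this gives the exact solution after $O(L)$ Newton systems.

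The number of segments used is optimal for barriers of polynomial parameter. We also show that every self-concordant barrier of $\mathbb R^n_+$, if chosen before the constraints, needs $\Omega(\sqrt n)$ segments on some linear program. Our upper bounds assume that the derivatives of the barrier are supplied exactly. They are costly to compute, and we claim no improvement in running time.

**Keywords:** Linear Complementarity Problem, Self-Concordant Barrier, Central Path, Predictor-Corrector Algorithm, Iteration Complexity

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $LCP(M,q)$ asks for a vector $z$ with

$$z\ge 0,\qquad Mz+q\ge0,\qquad \langle z,Mz+q\rangle=0 .$$

We take $M$ symmetric and positive definite, so that there is exactly one solution. Applications are surveyed in [5].

Elfoutayeni and Khaladi [7] solve this problem by Newton steps on a logarithmic barrier. Their Proposition 9 announces about $2\ln(n\mu_0/\varepsilon)$ iterations, with no factor $\sqrt n$. Its proof uses half of the ratio $\mu_{k+1}/\mu_k$ prescribed by their algorithm, so the bound is not established. It does raise a question: *can Newton's method achieve such a bound with some self-concordant barrier?*

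The factor $\sqrt n$ goes back to Renegar [16] and, for complementarity problems, to Kojima, Mizuno and Yoshise [9]. Nesterov and Nemirovskii [15] obtained $O(\sqrt\nu\log(\nu/\varepsilon))$ Newton steps for every barrier of parameter $\nu$. Later constructions aimed at a small parameter [4, 10]. The value $\nu=m$ is attainable in dimension $m$ [11] and cannot be lowered for a simplex [15], so this approach stops at $\sqrt m$.

Vladu [18] reached the exponent $1/3$ for symmetric M-matrices. Jiang, Kyng and Zöcklein [8] solve linear programs with logarithmically many outer iterations, but they recenter by mirror descent instead of Newton's method. For the logarithmic barrier, lower bounds of order $n^{1/3}$ are given in [17], and bounds close to $\sqrt n$ in [6, 13]. The number of segments needed to follow a central path is studied in [1], and for arbitrary barriers in [2].

We answer the question positively, for every convex body (Theorem 9). We increase the parameter polynomially and use this freedom to straighten all central paths at once. The construction interpolates linearly between the support functions of nested convex sets. This device is classical, and Bolte and Pauwels [3] used a smooth version of it to build counterexamples. Our task is to make it self-concordant with a polynomial parameter.

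As is usual for the universal barrier of [15], we count Newton systems and regard the gradient and Hessian of the barrier as given. The result concerns the geometry of barriers and the behavior of Newton's method. It does not improve the running time of [8].

**Notation.** We write $|x|$ for the Euclidean norm, $e$ for the vector of ones, and $D^j\varphi[h]$ for the $j$-th derivative of $\varphi$ in the direction $h$. A convex body $K\subset\mathbb R^m$, $m\ge2$, is a compact convex set with interior points. Its support function is $h_K$.

A $C^3$ function $\varphi$ on an open convex set is *self-concordant* if its Hessian is positive definite, it tends to $+\infty$ at the boundary, and $|D^3\varphi[h]|\le2(D^2\varphi[h])^{3/2}$. Its local norm is $\|v\|_x=\langle v,\nabla^2\varphi(x)v\rangle^{1/2}$. Its Newton decrement at $x$ is the dual local norm of $\nabla\varphi(x)$. A *$\nu$-barrier* ($\nu\ge1$) of a closed convex set is a self-concordant function on its interior whose decrement never exceeds $\sqrt\nu$. The minimizer of a barrier of a body is its *analytic center*.

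We use the following facts from [15, Ch. 2] and [14, Ch. 4]. In the first two, $r=\|y-x\|_x$.

- **(S1)** If $r<1$, then $y$ is in the domain and $(1-r)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-r)$.
- **(S2)** $\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle\ge r^2/(1+r)$.
- **(S3)** A $\nu$-barrier $F$ of $K$ satisfies $\langle\nabla F(x),y-x\rangle\le\nu$ for all $y\in K$.
- **(S4)** The $\nu$-barriers of a body $K$ are the Legendre transforms of the self-concordant functions $f$ on $\mathbb R^m$ that satisfy, for all $s$, both $\langle s,\nabla^2f(s)s\rangle\le\nu$ and $\lim_{t\to\infty}\langle s,\nabla f(ts)\rangle=h_K(s)$.
- **(S5)** Let $x^*$ minimize $\varphi$ and let $\Delta$ be the decrement at $x$. If one of $\Delta$ and $\|x-x^*\|_{x^*}$ is at most $1/4$, the other is at most twice as large. If $\Delta\le1/4$, a full Newton step leads to decrement at most $2\Delta^2$.

Suppose that $\langle c,y\rangle$, $c\ne0$, is to be minimized over a body equipped with a barrier. The *gap* of $y$ is its objective value minus the minimum. Its *relative gap* is its gap divided by that of the analytic center. We write $\Delta(y)$ for the decrement at $y$ of the barrier restricted to the hyperplane $y+c^\perp$, and we put

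$$\mathcal N(\theta)=\{y\in\operatorname{int}K:\ \Delta(y)\le\theta,\ \text{the relative gap of $y$ is at most }1\}.$$

Thus $\mathcal N(0)$ is the central path, and $\mathcal N(1/4)$ is a neighborhood in which Newton's method converges quadratically.

Section 2 reformulates the problem, constructs the barrier and states the algorithm. Section 3 bounds the number of iterations. Section 4 gives the two lower bounds.

## 2. Reformulation of the problem and construction of the barrier

Let $M$ and $q$ be integral, of binary length $L\ge n$. Then $\Gamma=2^L$ bounds all minors of $(M,q)$. Put $U=\sum_{i,j}|M_{ij}|$ and

$$Q(z)=\tfrac12\langle z-\tfrac e2,M(z-\tfrac e2)\rangle,\qquad K_M=\{(z,r):0\le z\le e,\ Q(z)\le r\le U\}.$$

**Proposition 1.** *The body $K_M$ has a $(2n+2)$-barrier with analytic center $(e/2,U/2)$. Suppose that $(z,r)\in K_M$ has gap at most $1/(16n\Gamma^7)$ for the objective $r+\langle Me/2+q/\Gamma,z\rangle$. Then the solution $z^*$ of $LCP(M,q)$ is obtained by rounding each coordinate of $\Gamma z$ to the nearest fraction with denominator at most $\Gamma$.*

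**Proof.** Take minus the sum of the logarithms of the $2n+2$ slacks. This is a $(2n+2)$-barrier, and its gradient vanishes at $(e/2,U/2)$.

After minimization over $r$, the objective is $\frac12\langle z,Mz\rangle+\langle q,z\rangle/\Gamma$ plus a constant. The minimizer of this function on $\mathbb R^n_+$ is $z^*/\Gamma$. By Cramer's rule, each $z_i^*$ has numerator and denominator at most $\Gamma$, so $z^*/\Gamma\le e$.

The least eigenvalue of $M$ is at least $1/\operatorname{tr}M^{-1}\ge1/(n\Gamma)$. Hence $|z-z^*/\Gamma|^2\le1/(8\Gamma^6)$ and $|\Gamma z-z^*|<1/(2\Gamma^2)$. Distinct fractions with denominators at most $\Gamma$ differ by at least $1/\Gamma^2$. ∎

It remains to minimize a linear function over a convex body $K$. For a barrier $F$ of $K$ with Legendre transform $f$, we write

$$x(s)=\nabla f(s),\qquad H(s)=\nabla^2f(s),\qquad \sigma(s)=\langle s,H(s)s\rangle .$$

Then $\nabla F(x(s))=s$, and the central paths are the curves $t\mapsto x(ts)$.

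**Lemma 2.** *A $\nu$-barrier $F$ of a closed convex set $K$ satisfies*

$$\|y-x\|_x\le4\nu-\langle\nabla F(x),y-x\rangle\qquad(x\in\operatorname{int}K,\ y\in K).\tag{1}$$

*If $K$ is a body, then for all $s$, $v$ and $t>0$,*

$$\|x(ts)-x(s)\|_{x(s)}\le5\nu\max(1,1/t),\qquad \|v\|_{x(s)}\le10\nu\max(1,1/t)\,\|v\|_{x(ts)} .$$

**Proof.** Let $p=(x+y)/2$. By (S3), $\langle\nabla F(p),y-x\rangle\le2\nu$. By (S2), $\langle\nabla F(p)-\nabla F(x),y-x\rangle\ge\|y-x\|_x-2$. This proves (1).

By (S3), $\langle s,x(s)-x(ts)\rangle\le\nu/t$. So (1) gives $\|y-x(s)\|_{x(s)}\le4\nu+\nu/t$ for every $y\in K$ with $\langle s,y\rangle\ge\langle s,x(ts)\rangle$. Apply this to $y=x(ts)$. Then apply it to $y=x(ts)+v$, where $\|v\|_{x(ts)}<1$ and the sign of $v$ is chosen so that $\langle s,v\rangle\ge0$. ∎

We first arrange that the barrier grows at about the same rate along all central paths. We place the analytic center at the origin and normalize barriers to vanish there.

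**Lemma 3.** *If $K$ has a $\nu_0$-barrier with center $0$, then it has a $\nu$-barrier with center $0$, where $\nu=404\nu_0$, such that $\sigma(s)\ge\nu/17$ whenever $\langle s,x(s)\rangle\ge\nu$.*

**Proof.** Let $F_0$ be the given barrier and $f_0\ge0$ its transform. Put

$$A=25\nu_0,\qquad \chi(r)=r-A\ln\Big(1+\frac r{2A}\Big),\qquad f_1=\chi\circ f_0 .$$

For $r\ge0$ we have $\frac12\le\chi'<1$, $\chi''=A/(2A+r)^2\le1/(4A)$ and $|\chi'''|=2(\chi'')^{3/2}/\sqrt A$. Write $T^2=D^2f_1=\chi'D^2f_0+\chi''(Df_0)^2$. Then

$$|D^3f_1|=|\chi'D^3f_0+3\chi''Df_0\,D^2f_0+\chi'''(Df_0)^3|\le\Big(2\sqrt2+\frac3{\sqrt A}+\frac2{\sqrt A}\Big)T^3\le4T^3 .$$

So $f(s)=4f_1(s/4)$ is self-concordant. It satisfies $\nabla f(0)=0$, and it has the limit required in (S4) because $\chi'\to1$.

Let $s'=s/4$, $x'=\nabla f_0(s')$ and $p=\langle s',x'\rangle$. Convexity and (S3) give $F_0(x'/2)\le\nu_0$. Therefore $p/2-\nu_0\le f_0(s')\le p$, and

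$$\sigma(s)=4\chi'\,\langle s',\nabla^2f_0(s')s'\rangle+\frac{4Ap^2}{(2A+f_0(s'))^2}\le4\nu_0+16A=\nu .$$

If $\langle s,x(s)\rangle=4\chi'p\ge\nu$, then $p\ge2A$, and the second term is at least $A\ge\nu/17$. ∎

From now on $F$ is the barrier of Lemma 3, and we choose coordinates in which $\nabla^2F(0)=I$. Fix $R\ge32\nu$. We write $X\lesssim Y$ if $X\le R^CY$ for an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. This notation absorbs numerical factors and powers of $\nu$.

By (S1) and (1), $|s|\le h_K(s)\le4\nu|s|$. By (S2) applied to $f$, we have $\langle s,x(s)\rangle\ge|s|/2$ for $|s|\ge1$. Consequently

$$\nu/17\le\sigma(s)\le\nu\qquad\text{for }|s|\ge2\nu .\tag{2}$$

By (S1) and Lemma 2, $\|v\|_{x(s)}\asymp|v|$ whenever $|s|\lesssim1$.

We next define the vertices of the new central paths. For $s\ne0$ put

$$x_0=0,\qquad x_1=\frac s{4|s|},\qquad t_0=t_1=\frac1{|s|}.$$

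For $k\ge2$, let $t_k>0$ solve $F(x(t_ks))=(k-1)\nu\ln R$, and put $x_k=x(t_ks)$. For $k\ge0$, put

$$u_k=\langle s,x_k\rangle,\qquad d_k=x_{k+1}-x_k,\qquad v_k=u_{k+1}-u_k=\langle s,d_k\rangle .$$

All of these are functions of $s$. The points $x_k$ depend only on the direction of $s$.

**Lemma 4.** *For $k\ge0$ we have $t_{k+1}\asymp t_k$ and $v_k\asymp1/t_k$. For $k\ge1$ we have $v_{k+1}\le v_k/2$. For $k\ge2$ we have $h_K(s)-u_k\le R^{2-k}h_K(s)$.*

**Proof.** Along a ray,

$$\frac d{dt}F(x(ts))=\frac{\sigma(ts)}t,\qquad \frac d{dt}\langle s,x(ts)\rangle=\frac{\sigma(ts)}{t^2}.$$

In view of (2), each $t_k$ exists and is unique.

If $|s|=1/2$, then (S2) gives $|x(s)|\le1$, and so $F(x(s))\le\langle s,x(s)\rangle\le1/2$. Integrating, we get $F(x(s))\le\nu\ln(4|s|)$ for $|s|\ge1/2$. Together with (2) this yields

$$R/4\le t_2|s|\le R^{18},\qquad R\le\frac{t_{k+1}}{t_k}\le R^{17},\qquad \frac{\nu}{34\,t_k}\le v_k\le\frac\nu{t_k}\qquad(k\ge2).$$

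Moreover $v_0=|s|/4$, and $|s|/2\le u_2\le h_K(s)$ gives $|s|/4\le v_1\le4\nu|s|$. Since $R\ge32\nu$, the first two assertions follow. The last follows from $h_K(s)-u_k\le\nu/t_k\le4\nu R^{1-k}|s|$. ∎

Define convex functions $\phi$ and $\psi$ on $[0,\infty)$, vanishing at $0$ together with their first derivatives, by

$$\phi''(r)=a_0\,(1-r^2)_+^4,\qquad \psi''(v)=\frac{630}R\Big[\Big(\frac vR-1\Big)\Big(2-\frac vR\Big)\Big]_+^4 .$$

The constant $a_0$ is chosen so that $\phi'=1/4$ on $[1,\infty)$. We have $\psi=0$ on $[0,R]$ and $\psi'=1$ on $[2R,\infty)$. Also

$$|\phi'''|\lesssim(\phi'')^{3/4},\qquad|\psi'''|\lesssim(\psi'')^{3/4},\qquad v\,\psi''(v)\ge\min(\psi'(v),1-\psi'(v)).\tag{3}$$

The last inequality holds because $\psi''$ increases up to $3R/2$ and decreases afterwards. Put

$$g(s)=\phi(|s|)+\sum_{k\ge1}\psi(v_k(s)).$$

The sum is locally finite, and it vanishes in a neighborhood of the closed unit ball.

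The *index* of $s$ is $0$ if $|s|\le1$. Otherwise it is the least $k\ge1$ with $v_k(s)\le2R$. In the latter case Lemma 4 gives $t_k\asymp t_{k+1}\asymp1$. Indeed, $v_k\le2R$, and either $v_{k-1}>2R$, or $k=1$ and $t_1<1$. By Lemma 2 and the bound on $h_K$, every $s\ne0$ of index $k$ satisfies

$$\|x_k-x(s)\|_{x(s)}\lesssim1,\qquad\|d_k\|_{x(s)}\lesssim1 .\tag{4}$$

Finally, put

$$\|h\|_s^*=\langle h,H(s)h\rangle^{1/2},\qquad[h]_s=\min_{\gamma\in\mathbb R}\|h-\gamma s\|_s^* .$$

**Lemma 5.** *The function $g$ is convex and $C^3$. If $s\ne0$ has index $k$, then*

$$\nabla g(s)=x_k+\lambda d_k,\qquad\nabla^2g(s)s=\omega d_k,\tag{5}$$

*where $0\le\lambda\le1$ and $0\le\omega\lesssim1$. For $k\ge1$ we also have $\omega\ge\min(\lambda,1-\lambda)$. Furthermore,*

$$[h]_s^2\lesssim D^2g[h]\lesssim(\|h\|_s^*)^2,\qquad|D^3g[h]|\lesssim(\|h\|_s^*)^{3/2}(D^2g[h])^{3/4}.\tag{6}$$

**Proof.** We first differentiate $u_j$ for $j\ge2$. By the implicit function theorem, $t_j$ and $x_j$ are $C^2$. Let a dot denote the derivative in the direction $h$. Since $F(x_j)$ is constant, $\langle s,\dot x_j\rangle=0$. Thus $\nabla u_j=x_j$, and $u_j$ is $C^3$.

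Write $H=H(t_js)$, $\gamma=\langle s,Hh\rangle/\langle s,Hs\rangle$ and $\bar h=h-\gamma s$. The relation $\langle s,\dot x_j\rangle=0$ gives $\dot t_j=-\gamma t_j$, so the derivative of $t_js$ is $t_j\bar h$. Using $\langle s,H\bar h\rangle=0$, we obtain

$$D^2u_j[h]=t_j\langle\bar h,H\bar h\rangle,\qquad D^3u_j[h]=-3\gamma\,D^2u_j[h]+t_j^2\,D^3f(t_js)[\bar h].$$

Since $\sigma(t_js)\ge1$, we have $|\gamma|\le t_j\|h\|^*_{t_js}$. Hence $|D^3u_j[h]|\le5t_j\|h\|^*_{t_js}D^2u_j[h]$.

For $u_1=|s|/4$ the same formulas hold with $H=I/4$ and without the term in $D^3f$. In that case $|\gamma|\le|h|/|s|$.

Suppose now that $k\ge1$. For $j\in\{k,k+1\}$ we have $t_j\asymp1$, so the comparison of norms in Lemma 2 gives

$$D^2u_j[h]\asymp[h]_s^2,\qquad|D^3u_j[h]|\lesssim\|h\|_s^*\,[h]_s^2 .$$

We have $v_j>2R$ for $1\le j<k$ and $v_j\le R$ for $j>k$. So the first three derivatives of $g$ at $s$ are those of $u_k+\psi(v_k)$. This proves (5), with $\lambda=\psi'(v_k)$ and $\omega=v_k\psi''(v_k)$. Moreover,

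$$D^2g=(1-\lambda)D^2u_k+\lambda D^2u_{k+1}+\psi''\langle d_k,h\rangle^2,$$

$$D^3g=(1-\lambda)D^3u_k+\lambda D^3u_{k+1}+3\psi''\langle d_k,h\rangle D^2v_k+\psi'''\langle d_k,h\rangle^3 .$$

By (4), $|\langle d_k,h\rangle|\lesssim\|h\|_s^*$, and the bounds on $D^2g$ follow. The first three terms of $D^3g$ are, in absolute value, $\lesssim\|h\|_s^*[h]_s^2\le(\|h\|_s^*)^{3/2}[h]_s^{3/2}$. By (3), the last term is $\lesssim(\psi''\langle d_k,h\rangle^2)^{3/4}|\langle d_k,h\rangle|^{3/2}$. This proves (6).

Suppose finally that $k=0$, and put $r=|s|$. Then (5) holds with $\lambda=4\phi'(r)$ and $\omega=4r\phi''(r)$. Let $\alpha$ be the component of $h$ along $s/r$, and let $\beta$ be the length of the orthogonal component. Then $\|h\|_s^*\asymp|h|$, $[h]_s\asymp\beta$, and

$$D^2g=\phi''\alpha^2+\frac{\phi'}r\beta^2,\qquad D^3g=\phi'''\alpha^3+3\Big(\frac{\phi''}r-\frac{\phi'}{r^2}\Big)\alpha\beta^2 .$$

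Here $1/4\le\phi'/r\le a_0$. For $r\ge1/2$, (6) follows as before. For $r\le1/2$ we have $D^2g\asymp|h|^2$. We also have $|D^3g|\lesssim|h|^3$, because $g$ is a fixed polynomial in $|s|^2$ on the unit ball. ∎

The curves $t\mapsto\nabla g(ts)$ are exactly polygonal, but the Hessian of $g$ is singular when they rest at a vertex. We therefore mix in a small multiple of $f$. Put

$$\delta=R^{-C_2},\qquad\kappa=\delta^{20},\qquad\Lambda=R^{C_1}\kappa^{-3/2},\qquad G=(1-\kappa)g+\kappa f,$$

and let $B$ be the Legendre transform of $s\mapsto\Lambda G(s/\Lambda)$.

The absolute constant $C_1$ is fixed in the next proof. No exponent hidden in $\lesssim$ will depend on $C_2$. We can therefore take the absolute constant $C_2\ge2$ so large that each of the finitely many estimates $X\lesssim\delta Y$ below implies $X\le Y/2$.

**Theorem 6.** *The function $B$ is an $R^{O(1)}$-barrier of $K$ with analytic center $0$.*

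**Proof.** Let $T^2=D^2G[h]$. Then $D^2g[h]\le2T^2$ and $\|h\|_s^*\le\kappa^{-1/2}T$. By (6),

$$|D^3G[h]|\lesssim(\|h\|_s^*)^{3/2}(D^2g[h])^{3/4}+\kappa(\|h\|_s^*)^3\lesssim\kappa^{-3/4}T^3 .$$

This extends to $s=0$ by continuity. Choose $C_1$ so that $|D^3G[h]|\le2\sqrt\Lambda\,T^3$. Then $\Lambda G(s/\Lambda)$ is self-concordant.

By (6), $\langle s,\nabla^2G(s)s\rangle\lesssim1$. By (5) and Lemma 4, $\langle s,\nabla G(ts)\rangle\to h_K(s)$. Also $\nabla G(0)=0$. The claim follows from (S4), with a parameter $\lesssim\Lambda$. ∎

The exponent $3/4$ is the key to the construction. The term $\kappa f$ displaces the path by about $\kappa$. Self-concordance magnifies distances within a level hyperplane by only about $\kappa^{-3/4}$, so the displacement remains small in the norm of $B$.

The following algorithm is a primal predictor-corrector method in the spirit of [12]. In it, $\Delta$ refers to $B$.

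**Algorithm**

**(Initialization)** Let $y$ be the analytic center.

**(Predictor)** Compute $w=-\nabla^2B(y)^{-1}c$. Let $y'$ be the point where the half-line $y+\mathbb R_+w$ leaves $K$. Repeat the following $\lceil19\log_2(1/\delta)\rceil$ times: if the midpoint of $y$ and $y'$ satisfies $\Delta\le\delta$, it replaces $y$; otherwise it replaces $y'$.

**(Corrector)** Apply to $y$ five full Newton steps for $B$ restricted to the hyperplane $y+c^\perp$.

**(Stopping criterion)** Stop after $11\lceil\log(1/\varepsilon)/\log R\rceil+12$ iterations. Until then, return to the predictor.

## 3. Convergence

Put $b=-c/|c|$ and call $\langle b,y\rangle$ the *height* of $y$. The central path of $B$ is $y(t)=\nabla G(tb)$, $t\ge0$, and

$$\nabla^2B(y(t))^{-1}=\Lambda^{-1}\nabla^2G(tb).\tag{7}$$

Let $x_k$ and $d_k$ be the vertices and edges for the direction $b$. Define the polygonal line

$$\Pi(p)=x_k+(p-k)d_k\qquad(k\le p\le k+1).$$

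Along both $y(t)$ and $\Pi(p)$, the height increases strictly from $0$ to $h_K(b)$. The *position* of a point is the number $p$ for which $\Pi(p)$ has the same height.

Let $\|\cdot\|_k$ be the local norm of $F$ at $x(t_k(b)b)$. By Lemmas 2 and 4 and the barrier inequality,

$$\|v\|_{k+1}\asymp\|v\|_k,\qquad\|d_k\|_k\lesssim1,\qquad\langle b,d_{k+1}\rangle\asymp\langle b,d_k\rangle,\qquad|\langle b,v\rangle|\lesssim\|v\|_k\langle b,d_k\rangle .\tag{8}$$

Suppose that $s=tb$ has index $k$, so that $\|v\|_{x(s)}\asymp\|v\|_k$. By (4) and (5), $\|y(t)-\Pi(k+\lambda)\|_k\lesssim\kappa$. By (8), the position $p$ of $y(t)$ then satisfies

$$|p-k-\lambda|\lesssim\kappa,\qquad\|y(t)-\Pi(p)\|_k\lesssim\kappa .\tag{9}$$

Write $\|\cdot\|_B$ for the local norm of $B$ at $y(t)$. By (6) and (7),

$$\sqrt\Lambda\,\|v\|_k\lesssim\|v\|_B\lesssim\sqrt{\Lambda/\kappa}\,\|v\|_k .\tag{10}$$

The proof of the main theorem rests on two lemmas.

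**Lemma 7.** *If $y$ has position $p>0$ and $\|y-\Pi(p)\|_{\lfloor p\rfloor}\le\delta^{17}$, then $y\in\mathcal N(\delta)$.*

**Proof.** Let $y(t)$ have the same height as $y$. Let $k$ be the index of $s=tb$, and put $v=y-y(t)$. By (9), $|k-\lfloor p\rfloor|\le1$ and $\|v\|_k\lesssim\delta^{17}$.

Since $\langle v,s\rangle=0$, (6) gives, for every $h$,

$$\langle v,h\rangle\le\|v\|_{x(s)}[h]_s\lesssim\|v\|_k(D^2G[h])^{1/2}.$$

By (7), $\|v\|_B\lesssim\sqrt\Lambda\,\|v\|_k\lesssim\delta^{-15}\delta^{17}=\delta^2$. Hence $\|v\|_B\le\delta/2$. Now apply (S1), and then (S5) on the hyperplane $y+c^\perp$. ∎

For $p\ge1$, let $r(p)$ be the distance from $p$ to the nearest integer, and put

$$a(p)=\begin{cases}0,&r(p)<\delta^{18},\\ \min\big(\delta^{-2}r(p),\ \lceil p\rceil-p\big),&\text{otherwise.}\end{cases}$$

Put also $a(0)=1$.

**Lemma 8.** *Let $y$ have position $p$. Suppose that $y=0$, or that $p\ge1$ and $\Delta(y)\le\delta^{30}$. Then all points of the predictor half-line from $y$ with position at most $p+a(p)+2\delta^{18}$ belong to $\mathcal N(\delta)$.*

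**Proof.** Suppose first that $p\ge1$. Let $y(t)$ have the same height as $y$, and let $k$ be the index of $s=tb$. By (S5), $\eta:=\|y-y(t)\|_B\le2\kappa^{3/2}$. Thus (9) and (10) give $\|y-\Pi(p)\|_k\lesssim\kappa$.

We have

$$t\asymp t_k(b),\qquad r(p)\lesssim\omega+\kappa .\tag{11}$$

For $k\ge1$, this follows from $t_k(s)\asymp1$, Lemma 5 and (9). For $k=0$, (9) and $p\ge1$ force $r(p)\lesssim\kappa$ and $\lambda=4\phi'(t)\ge1/2$, whence $t\asymp1$.

It follows that $\langle s,d_k\rangle\asymp1$. It also follows that $\sigma(s)\gtrsim1$: use Lemma 2 to compare $s$ with $t_j(b)b$ for $j=\max(k,2)$, and apply (2).

The predictor direction is a positive multiple of $w=\Lambda\nabla^2B(y)^{-1}s$. At $y(t)$ the corresponding vector is

$$w_0=\nabla^2G(s)s=(1-\kappa)\omega d_k+\kappa H(s)s,$$

and $\|H(s)s\|_{x(s)}\le\sqrt\nu$. By (S1), $\|w-w_0\|_B\le3\eta\|w_0\|_B$ and $\langle s,w\rangle\ge\frac12\langle s,w_0\rangle$. By (10), $\|w-w_0\|_k\lesssim\eta\kappa^{-1/2}\lesssim\kappa$. Therefore

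$$w=(1-\kappa)\omega d_k+\zeta,\qquad\|\zeta\|_k\lesssim\kappa,\qquad\langle s,w\rangle\gtrsim\omega+\kappa .$$

Let $\bar w$ be the multiple of $w$ that has the same height as $d_k$. Then

$$\bar w-d_k=\frac{\langle s,d_k\rangle\zeta-\langle s,\zeta\rangle d_k}{\langle s,w\rangle},$$

and (11) gives

$$\|\bar w-d_k\|_k\lesssim\frac\kappa{r(p)+\kappa}.\tag{12}$$

In particular $\|\bar w\|_k\lesssim1$.

If $a(p)>0$, then $r(p)\ge\delta^{18}$, and (9) shows that $\lfloor p\rfloor=k$. Hence, for $0\le\alpha\le a(p)$, the point $y+\alpha\bar w$ has position $p+\alpha$. By (12),

$$\|y+\alpha\bar w-\Pi(p+\alpha)\|_k\lesssim\kappa+\delta^{-2}\kappa\lesssim\delta^{18}.$$

If $y=0$, this last estimate holds with $k=0$ and $\bar w=d_0$, because $\nabla^2G(0)$ is a multiple of $I$.

In all cases, a further advance of the position by at most $2\delta^{18}$ increases $\alpha$ by an amount $\lesssim\delta^{18}$, by (8). Both $y+\alpha\bar w$ and the corresponding point of $\Pi$ then move by $\lesssim\delta^{18}$. Lemma 7 therefore applies to all the points in question. ∎

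**Theorem 9.** *There is an absolute constant $C$ with the following property. Let a convex body $K$ have a $\nu_0$-barrier, and let $R\ge13000\nu_0$. Then $K$ has an $R^C$-barrier $B$, with the same analytic center, such that the following hold for every $c\neq0$ and $0<\varepsilon<1$. Put $J=\lceil\log(1/\varepsilon)/\log R\rceil$.*

1. *The set $\mathcal N(1/4)$ contains a polygonal line with $J+2$ segments from the analytic center to a point of relative gap at most $\varepsilon$.*
2. *The algorithm, run with exact derivatives of $B$, reaches relative gap at most $\varepsilon$ within $11J+12$ iterations. It solves $O(\log(R/\varepsilon))$ Newton systems in all.*

*In dimension $m$, one may always take $\nu_0=m$ and $R=13000m$.*

**Proof.** We have $R\ge32\cdot404\nu_0$, so Theorem 6 provides $B$. By Lemma 4, a point of position at least $J+2$ has relative gap at most $\varepsilon$. By Lemma 7, $\Pi$ lies in $\mathcal N(\delta)$. This proves the first assertion.

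Each predictor returns a point with $\Delta\le\delta$. The corrector preserves the position and, by (S5), reduces $\Delta$ to at most $\frac12(2\delta)^{32}\le\delta^{30}$.

Consider a predictor that starts from a point of position $p$ to which Lemma 8 applies. Its final point $y'$ lies beyond position $p+a(p)+2\delta^{18}$. The heights of the final points $y$ and $y'$ differ by at most

$$\delta^{19}\big(h_K(b)-\langle b,\Pi(p)\rangle\big)\lesssim\delta^{19}\langle b,d_{\lfloor p\rfloor}\rangle,$$

by Lemma 4. By (8), the new position is thus at least $p+a(p)+\delta^{18}$. In particular, the first iteration reaches position $1$, and Lemma 8 applies at every iteration.

Suppose now that $j\le p<j+1$ for an integer $j\ge1$.

- One iteration gives $p-j\ge\delta^{18}$.
- While $p-j\le1/2$, each iteration multiplies $p-j$ by at least $\delta^{-2}$ or reaches $j+1$. At most nine such iterations give $p-j>1/2$.
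- One more iteration reaches $j+1$.

So position $J+2$ is reached within $1+11(J+1)$ iterations. Each iteration solves one system for the direction, $O(\log R)$ systems to evaluate $\Delta$, and five for the corrector. The last sentence of the theorem follows from [11]. ∎

**Corollary 10.** *For every symmetric positive definite integer matrix $M$ of order $n\ge2$, the body $K_M$ has an $n^{O(1)}$-barrier with the following property. For every integer vector $q$, the algorithm started at $(e/2,U/2)$ and followed by rounding finds the exact solution of $LCP(M,q)$. It uses $O(L/\log n)$ iterations and $O(L)$ Newton systems.*

**Proof.** The initial gap in Proposition 1 is at most $2^{O(L)}$. Apply Theorem 9 with $\nu_0=2n+2$, $R=13000\nu_0$ and $\varepsilon=2^{-O(L)}$. ∎

The barrier looks only a bounded distance ahead. The gradient and Hessian of $G$ at $s$ involve at most three points of a central path of $F$, whose parameters agree within a factor $R^{O(1)}$. Computing those points by ordinary path following would bring the square root back. This is why we claim no faster algorithm.

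## 4. Examples

The first example shows that the number of segments in Theorem 9 has the right order. It is a planar form of the zigzag argument of [2].

**Proposition 11.** *Let $m\ge2$, $\vartheta\ge1$ and $0<\varepsilon<1$. Put $J=\lfloor\log(1/\varepsilon)/(2\log(20\vartheta))\rfloor$. There is a polytope in $\mathbb R^m$, with a linear objective, on which the following holds for every $\vartheta$-barrier. A polygonal line in $\mathcal N(1/4)$ from the analytic center to relative gap $\varepsilon$ has at least $J/2$ segments.*

**Proof.** Put $P=20\vartheta$. In the $(\xi,\eta)$-plane, take the convex hull of the origin and the points $((-P)^{-j},P^{-2j})$, $0\le j\le J+1$. Form its product with $[-1,1]^{m-2}$, and minimize $\eta$.

By (S1) and (1), the analytic center satisfies $1-\eta\le4\vartheta\eta$, so $\eta\ge P^{-2}$ there. The polygonal line must therefore meet the levels $\eta=P^{-2j}$, $1\le j\le J$, in this order.

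Fix such a $j$, and put $\xi'=(-1)^j\xi$ and $l=2P^{-j-1}$. The edge joining the vertices $j-1$ and $j+1$ gives the valid inequality

$$\eta+(P^{-j-1}+P^{-j+1})\xi'+P^{-2j}\ge0 .$$

So $\xi'\ge-l$ on the slice $\eta=P^{-2j}$. This slice also contains a point with $\xi'=P^{-j}$.

Let $y$ minimize the barrier on the slice. Let $\rho$ be the half-width, in the coordinate $\xi'$, of the unit ball of the local norm at $y$ within the slice. By (S1) and (1),

$$\xi'(y)-\rho\ge-l,\qquad P^{-j}\le\xi'(y)+4\vartheta\rho .$$

Suppose that a point of $\mathcal N(1/4)$ on the slice has $\xi'\le0$. Then (S5) gives $\xi'(y)\le\rho/2$, so $\rho\le2l$ and $P^{-j}\le9\vartheta l<P^{-j}$, a contradiction.

Thus the sign of $\xi$ alternates over $J$ points of the line. A segment contains at most two of them. ∎

Consequently there is an absolute constant $C'$ such that, for $\vartheta\ge m^{C'}$, the best $\vartheta$-barrier of an $m$-dimensional body needs

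$$\Theta\Big(1+\frac{\log(1/\varepsilon)}{\log\vartheta}\Big)$$

segments in the worst case.

The second example shows that the barrier must depend on the constraints. It repeats one constraint many times, as is done for the logarithmic barrier in [6, 13]. A random scaling extends the argument to all barriers of the orthant.

**Theorem 12.** *Let $n\ge576$, and let $\Phi$ be a barrier of $\mathbb R^n_+$ of any parameter. Put $k=\lfloor\sqrt n/12\rfloor$. There is a linear program, whose feasible set is a bounded intersection of $\mathbb R^n_+$ with an affine plane, on which the restriction of $\Phi$ has the following property. Suppose that a continuous curve in $\mathcal N(1/4)$ leads from the analytic center to relative gap $1/4$ and consists of polynomial arcs of degree at most $d$. Then it has at least $(k/2-1)/(2d+1)$ arcs.*

**Proof.** By (S3), $-z_i\partial_i\Phi(z)\ge0$ for all $i$. These numbers are not all zero, by (1), since the orthant is unbounded. Normalize them to obtain weights $\pi_i(z)\ge0$ with sum $1$.

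Let $\Sigma$ be a diagonal matrix whose diagonal entries have independent logarithms, uniform on $[0,T]$. Choose the $2k$ coordinates with the smallest values of $\mathbb E\,\pi_i(\Sigma e)$, and label them $-k,\dots,k-1$. Each of these values is at most $1/(n-2k)$. For these coordinates define the affine functions

$$\ell_i(\xi,\eta)=\eta-\xi^2+\Big(\xi-\frac ik\Big)\Big(\xi-\frac{i+1}k\Big).$$

For every other coordinate put $\ell_i=1-\eta$.

The feasible set $\ell\ge0$ is the polygon with vertices $(j/k,j^2/k^2)$, $|j|\le k$. We embed it by $z=\Sigma\ell(\xi,\eta)$, so that its barrier is $\Phi(\Sigma\ell(\xi,\eta))$.

For $|j|\le k/2$, consider the point $p_j=(j/k,\ (j^2+1/16)/k^2)$. As $T\to\infty$, the total variation distance between the laws of $\Sigma\ell(p_j)$ and $\Sigma e$ tends to zero, uniformly over the labelings. We can therefore fix $T$ so that $\mathbb E\,\pi_i(\Sigma\ell(p_j))\le2/n$ for all $j$ and all chosen coordinates $i$.

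Since $k^2\ell_i(p_j)=1/16+(j-i)(j-i-1)$, we have

$$\sum_{i=-k}^{k-1}\Big(1+\frac1{\ell_i(p_j)}\Big)\le2k+32k^2+2k^2\le36k^2 .$$

Hence the random variable

$$X_j=\sum_{i=-k}^{k-1}\pi_i(\Sigma\ell(p_j))\Big(1+\frac1{\ell_i(p_j)}\Big)$$

has expectation at most $72k^2/n\le1/2$.

Call $j$ *good* if $X_j<1$. There are at least $k$ indices $j$. By Markov's inequality, some choice of $\Sigma$ makes at least $k/2$ of them good, and we fix such a choice. At least $k/4$ of the good values $j/k$ lie weakly on one side of the analytic center. We assume that they lie to its right and maximize $\xi$; the other case is symmetric. Reaching relative gap $1/4$ then requires $\xi\ge1/2$.

Up to a positive factor, the derivative of the barrier with respect to $\eta$ at $p_j$ is at least $1-X_j$. If $j$ is good, the minimizer of the barrier on the line $\xi=j/k$ therefore lies below $p_j$. By (S5) and (S1), all points of $\mathcal N(1/4)$ on that line satisfy $\eta-\xi^2\le3/(32k^2)$. On the other hand, all feasible points on the line $\xi=(j+\frac12)/k$ satisfy $\eta-\xi^2\ge1/(4k^2)$.

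So $\eta-\xi^2-1/(8k^2)$ alternates in sign over at least $k/2-1$ points of the curve. On each arc it is a polynomial of degree at most $2d$, so an arc contains at most $2d+1$ of these points. ∎

**Conclusion**

For a suitable self-concordant barrier of polynomial parameter, the number of Newton systems needed to follow the central path is logarithmic in the dimension and in the inverse accuracy. This holds for every convex body and every linear objective. For symmetric positive definite complementarity problems it gives a bound of the order announced in Proposition 9 of [7]. By contrast, every barrier of the orthant chosen in advance has central paths that require $\Omega(\sqrt n)$ segments. We do not know whether the parameter in Theorem 9 can be made nearly linear in the dimension, or for which problems such a barrier can be evaluated cheaply.
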